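# Bootstrapping the Safety Loading of Collective Risks of Arbitrary Size

Claude

*Autonomous unpublished manuscript*

**Abstract:** The safety loading of a collective of $m$ i.i.d. contracts is the Average Value at Risk of the total claim minus its mean. We study Efron's bootstrap for its plug-in estimator, based on $n$ i.i.d. claim sizes with a finite fourth moment and a known claim number distribution with a finite third moment. If the claim of a contract is non-lattice and the relevant quantiles are unique, the bootstrap is almost surely consistent, uniformly in $m$. If it is lattice, the bootstrap is inconsistent whenever $m$ has the exact order $\sqrt n$, although it is consistent when $m/\sqrt n\to\infty$. For lattice claims and $m\to\infty$ we give a necessary and sufficient condition for consistency in probability. When it fails, no estimator of the error distribution is consistent along all local alternatives. For mixtures of the Average Value at Risk over a compact set of levels in $(0,1)$, uniform consistency for lattice claims holds if and only if the mixing measure, on the normal quantile scale, is a Rajchman measure.

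**Keywords:** Average Value at Risk; safety loading; compound distribution; bootstrap; lattice distribution; local limit theorem; Rajchman measure

## 1. Introduction

For a level $\alpha\in(0,1)$ and a distribution function $G$ with finite mean $\mu(G)$, the Average Value at Risk is
$$\mathcal R_\alpha(G):=\frac1{1-\alpha}\int_\alpha^1G^{\leftarrow}(u)\,du ,$$
where $G^\leftarrow$ is the quantile function. Consider $m$ independent insurance contracts. Each produces a number of claims with counting density $p=(p_k)_{k\in\mathbb N_0}$. The claim sizes are i.i.d. with distribution function $F$ and independent of the claim numbers. The claim of one contract then has the distribution function
$$K:=\mathcal C_p(F):=\sum_{k\ge0}p_kF^{*k},$$
and the total claim has the distribution function $K^{*m}$. The choice $p_1=1$ gives the individual model, and a Poisson density gives the compound Poisson model.

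The premium $\mathcal R_\alpha(K^{*m})$ consists of the net premium $m\mu(K)$ and the safety loading, which is the capital needed beyond the expected claim. We normalize the loading by setting
$$\mathcal L_{m,\alpha}(G):=\frac{\mathcal R_\alpha(G^{*m})-m\mu(G)}{\sqrt m}.\tag{1}$$
Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and put $z_\alpha:=\Phi^{-1}(\alpha)$ and $c_\alpha:=\varphi(z_\alpha)/(1-\alpha)$. If $G$ has a finite standard deviation $\sigma(G)$, then $\mathcal L_{m,\alpha}(G)\to c_\alpha\sigma(G)$ as $m\to\infty$.

In practice $F$ is replaced by the empirical distribution function of $n$ observed claims. Building on Pitts (1994), Beutner and Zähle (2018) proved asymptotic normality and almost sure bootstrap consistency for the estimated premium when $m$ is fixed. Lauer and Zähle (2015, 2017) obtained such results in the individual model when $m/n$ has a positive limit; see also Krätschmer and Zähle (2011). In that regime the premium per contract behaves like the sample mean, so the limit theorem says nothing about the loading. The remainder bound in Lauer and Zähle (2015) is at best of the same order as the estimation error of the loading. None of these results distinguishes between lattice and non-lattice claims.

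We ask whether the bootstrap for the loading is valid whatever the size of the collective. One might expect so, since the two extreme cases are the Average Value at Risk of a fixed compound distribution and a standard deviation. For non-lattice claims this expectation is correct (Theorem 1). For lattice claims it fails at an intermediate scale (Theorem 2). The reason is that (1) then contains a term of order $1/m$ that is periodic in $m\mu(G)$. Estimation moves $m\mu(G)$ by an amount of order $m/\sqrt n$. If $m$ has the order $\sqrt n$, this shift is comparable to one period, and $1/m$ is comparable to the estimation error. Theorem 3 treats almost sure consistency, and Theorem 4 identifies the mixtures of levels that remove the effect.

Periodic terms in lattice expansions go back to Esseen (1945). For the bootstrap of a mean they affect only the second-order accuracy (Singh 1981; see also Decrouez and Hall 2013), whereas here they affect consistency. Our negative results use familiar mechanisms: the bootstrap fails at kinks (Dümbgen 1993) and, more generally, when limit laws change under contiguous alternatives (Beran 1997; see also Austern and Syrgkanis 2020). Andrews (2000) used the law of the iterated logarithm to prove almost sure failure in a boundary problem. The main new tool is an expansion of the increments of (1) that holds without any relation between the growth rates of $m$ and $n$ (Proposition 1).

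Section 2 states and illustrates the results, Section 3 proves them, and Section 4 concludes. Appendices A and B contain the local limit theorems and empirical process bounds that the proofs require.

## 2. Main Results

We make the following assumptions throughout.

**A1.** $X_1,X_2,\dots$ are i.i.d. on $(\Omega,\mathcal F,\mathbb P)$ with a nondegenerate distribution function $F$, and $\int x^4\,dF<\infty$.

**A2.** The counting density $p$ is known, $p_0<1$, and $\sum_kk^3p_k<\infty$.

Let $\widehat F_n$ be the empirical distribution function of $X_1,\dots,X_n$. Let $\widehat F_n^*$ be that of $n$ independent draws from $\widehat F_n$ (Efron 1979). Put $\widehat K_n:=\mathcal C_p(\widehat F_n)$, $\widehat K_n^*:=\mathcal C_p(\widehat F_n^*)$ and
$$T_{n,m}:=\sqrt n\big(\mathcal L_{m,\alpha}(\widehat K_n)-\mathcal L_{m,\alpha}(K)\big),\qquad T^*_{n,m}:=\sqrt n\big(\mathcal L_{m,\alpha}(\widehat K^*_n)-\mathcal L_{m,\alpha}(\widehat K_n)\big).$$
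We write $\mathrm{law}^*$ for the law given the sample, $d$ for the bounded Lipschitz distance, and $\rightsquigarrow$ for convergence in distribution. The error of the bootstrap is
$$D_{n,m}:=d\big(\mathrm{law}^*\,T^*_{n,m},\ \mathrm{law}\,T_{n,m}\big).$$

Let $e_p$ and $v_p$ be the mean and variance of $p$, and let $s:=\sigma(K)>0$. Let $(A,B)$ be centered normal with the covariance matrix of
$$\Big(e_pY,\ \frac{e_pY^2+2v_p\mu(F)Y}{2s}\Big),\qquad Y:=X_1-\mu(F).$$
This is the joint limit of $\sqrt n(\mu(\widehat K_n)-\mu(K))$ and $\sqrt n(\sigma(\widehat K_n)-s)$. Note that $\operatorname{Var}A>0$.

### 2.1. The Case of Non-Lattice Claims

**Theorem 1.** *Assume that $K$ is non-lattice.*

*(i) If $m_n\to\infty$, then $T_{n,m_n}\rightsquigarrow c_\alpha B$, and almost surely $T^*_{n,m_n}\rightsquigarrow c_\alpha B$ given the sample.*

*(ii) If no $K^{*m}$, $m\in\mathbb N$, takes the value $\alpha$ more than once, then $\sup_{m\in\mathbb N}D_{n,m}\to0$ almost surely.*

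The condition in (ii) excludes at most countably many levels. It excludes none if the support of $F$ is $[0,\infty)$.

The fourth moment is needed for the laws of the $T_{n,m}$ to be tight. Indeed, let $p_1=1$ and let $F$ have a finite variance. For fixed $n$ we have $T_{n,m}\to c_\alpha\sqrt n(\sigma(\widehat F_n)-\sigma(F))$ as $m\to\infty$, and these limits form a tight sequence only if $\int x^4dF<\infty$.

### 2.2. The Case of Lattice Claims

Now let $K$ be concentrated on $a+h\mathbb Z$, where the span $h$ is maximal. For $G$ concentrated on this lattice, put $q:=\inf\{x:G^{*m}(x)>\alpha\}$ and define the *phase*
$$\theta_m(G,\alpha):=\frac{\alpha-G^{*m}(q-)}{G^{*m}(q)-G^{*m}(q-)}\in[0,1).\tag{2}$$
It is the relative position of $\alpha$ within the jump of $G^{*m}$ at $q$. Write $\{x\}$ for the fractional part of $x$ and $\langle x\rangle$ for its distance to $\mathbb Z$. Let $b(x):=\frac12(\{x\}^2-\{x\})$. For $\theta\in\mathbb R$ and $\tau>0$ set
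$$Q(\theta,\tau):=\mathrm{law}\Big(c_\alpha B+\frac{c_\alpha h}{s}\cdot\frac{b(\theta+\tau A)-b(\theta)}{\tau}\Big).\tag{3}$$
For a sequence $(m_n)$ of collective sizes, put
$$\tau_n:=\frac{m_n}{h\sqrt n},\qquad\theta_n:=\theta_{m_n}(K,\alpha),\qquad\widehat\theta_n:=\theta_{m_n}(\widehat K_n,\alpha).$$

**Theorem 2.** *Assume that $K$ is lattice and that $m_n\to\infty$.*

*(i) We have $d(\mathrm{law}\,T_{n,m_n},Q(\theta_n,\tau_n))\to0$, and almost surely $d(\mathrm{law}^*\,T^*_{n,m_n},Q(\widehat\theta_n,\tau_n))\to0$.*

*(ii) We have $D_{n,m_n}\to0$ in probability if and only if*
$$\tau_n+\frac{\langle\theta_n\rangle}{\tau_n}\longrightarrow\infty.\tag{4}$$

*(iii) Assume that (4) fails. Let $g$ be bounded and measurable with $\int g\,dF=0\ne\int xg(x)\,dF(x)$, and let $dF_{n,t}:=(1+tg/\sqrt n)\,dF$. Let $P_{n,t}$ be the law of $T_{n,m_n}$ when the true claim size distribution is $F_{n,t}$. Then no estimators $\widehat P_n$ based on $X_1,\dots,X_n$ satisfy $d(\widehat P_n,P_{n,t})\to0$ in $F_{n,t}^{\otimes n}$-probability for every $t\in\mathbb R$.*

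Condition (4) fails whenever $m_n/\sqrt n$ has an accumulation point in $(0,\infty)$, for every lattice $K$ and every level. Part (iii) applies in particular to subsampling and to any other modification of the bootstrap.

**Theorem 3.** *Assume that $K$ is lattice.*

*(i) If $m_n\to\infty$ and $\tau_n+\langle\theta_n\rangle/(\tau_n\sqrt{\log\log n})\to\infty$, then $D_{n,m_n}\to0$ almost surely.*

*(ii) If $\sup_n\tau_n<\infty$ and $\liminf_n\tau_n\sqrt{\log\log n}>0$, then $\mathbb P[D_{n,m_n}\to0]=0$.*

*(iii) If $M_n/\sqrt n\to\infty$, then $\sup_{m\ge M_n}D_{n,m}\to0$ almost surely. For Lebesgue-almost every $\alpha$, also $\sup_{m\le n^{1/4}/\log n}D_{n,m}\to0$ almost surely.*

For $\alpha\neq1/2$ the sequence $(\theta_m(K,\alpha))_m$ is equidistributed in $[0,1)$; see Lemma A2. One can therefore choose $m_n\sim\sqrt n(\log\log n)^{-1/4}$ with $\theta_n\in[\frac14,\frac34]$ for large $n$. For this choice the bootstrap is consistent in probability but not almost surely, even if the claims are bounded.

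### 2.3. The Case of Mixtures of Levels

Let $\nu$ be a probability measure with compact support in $(0,1)$. Then $\int\mathcal R_\alpha\,\nu(d\alpha)$ is a spectral risk measure (Acerbi 2002; Kusuoka 2001). Define $D^\nu_{n,m}$ like $D_{n,m}$, with $\mathcal L_{m,\alpha}$ replaced by $\mathcal L_{m,\nu}:=\int\mathcal L_{m,\alpha}\,\nu(d\alpha)$. Let $\rho$ be the image of $\nu$ under $\Phi^{-1}$. It is called a *Rajchman measure* if $\int e^{itz}\rho(dz)\to0$ as $|t|\to\infty$.

**Theorem 4.** *If $K$ is lattice, the following assertions are equivalent.*

*(a) $\sup_{m\in\mathbb N}D^\nu_{n,m}\to0$ almost surely.*

*(b) $D^\nu_{n,\lfloor\sqrt n\rfloor}\to0$ in probability.*

*(c) $\rho$ is a Rajchman measure.*

Every absolutely continuous measure satisfies (c), and no measure with an atom does. Both cases occur among the singular continuous measures; for example, the Cantor measure is not Rajchman (see Lyons 1995).

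### 2.4. Applications

#### 2.4.1. A Life Portfolio with Equal Sums Insured

Let $p_1=1$, and let $X_1$ be Bernoulli with parameter $\pi$. Then $h=1$, $\operatorname{Var}A=s^2=\pi(1-\pi)$ and $B=(1-2\pi)A/(2s)$. If $m_n/\sqrt n\to\infty$, the asymptotic standard deviation of $T_{n,m_n}$ is $c_\alpha|\frac12-\pi|$. If $m_n\to\infty$, $m_n/\sqrt n\to0$ and $\theta_n\to\theta\in(0,1)$, it is $c_\alpha|\theta-\pi|$. So the lattice term can be as large as the main term.

Next let $\alpha\ne1/2$ and $u<0$. By Lemma A2 we can let $n,m\to\infty$ along a subsequence such that $\tau_n\to0$ and $(\theta_n-1)/\tau_n\to u$. Put $\ell(x):=\min\{(1-\pi)x,-\pi x\}\le0$. Case 4 in the proof of Theorem 2 shows that $T_{n,m}\rightsquigarrow\frac{c_\alpha}s(\ell(u+A)-\ell(u))$. Jointly with this, the bootstrap law converges to a random law concentrated on $(-\infty,-\frac{c_\alpha}s\ell(u+A)]$.

The two-sided basic bootstrap interval covers the loading only if $T_{n,m}$ does not exceed an upper bootstrap quantile. In the limit it therefore misses whenever $2\ell(u+A)>\ell(u)$, that is, whenever
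$$\frac{|u|}2<A<\frac{(1+\pi)|u|}{2\pi}.$$
For $\pi=0.01$ and $u=-0.06\,s$ this event has probability $\Phi(3.03)-\Phi(0.03)>0.48$. The asymptotic coverage along this subsequence is thus below $0.52$ at every fixed nominal level.

#### 2.4.2. Claims Recorded on a Grid

Claim sizes are often rounded to a grid so that compound distributions can be computed recursively. The lattice term in (3) is bounded by $c_\alpha h|A|/(2s)$, so a fine grid keeps it small. If the grid is coarse, one may average the Average Value at Risk over a fixed interval of levels around $\alpha$. By Theorem 4, the bootstrap for the resulting loading is consistent uniformly in $m$.

## 3. Proofs of Main Results

Fix a compact interval $J\subset(0,1)$ containing all levels under consideration. Constants $C$ may depend on $J$ and on the given sequences of distribution functions, but not on $n$, $m$ or $\alpha\in J$. Estimates are asserted for large $n$.

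For $v$ with $\int(1+|x|)|v(x)|\,dx<\infty$ and for $M\ge0$, let $\|v\|_*:=\int(1+|x|)^{1/2}|v(x)|\,dx$ and
$$\|v\|_M:=\|v\mathbb 1_{\{|x|>M\}}\|_*+\sup_{r\ge M}\Big|\int_r^\infty xv(x)\,dx\Big|+\sup_{r\ge M}\Big|\int_{-\infty}^{-r}xv(x)\,dx\Big|.$$
For the shift $v_y:=v(\cdot-y)$, substitution gives
$$\|v_y\|_*\le(1+|y|)\|v\|_*,\qquad\|v_y\|_0\le5(1+|y|)\|v\|_0,\qquad\|v_y\|_{2M}\le5(1+|y|)\|v\|_M\ \text{ if }|y|\le M.\tag{5}$$

**Definition 1.** A sequence $(G_n)$ of distribution functions is *$G$-regular* if $G_n\to G$ weakly, $\sup_n\int|x|^3dG_n<\infty$, and $G_n\ll G$ in case $G$ is discrete. A sequence of pairs $(G_{n,0},G_{n,1})$ is *$G$-admissible* if both components are $G$-regular and $v_n:=\sqrt n(G_{n,1}-G_{n,0})$ satisfies
$$\sup_n\Big(\|v_n\|_0+\int v_n^2\,dx\Big)<\infty,\qquad\lim_{M\to\infty}\sup_n\|v_n\|_M=0 .$$

If both components are $G$-regular, so is $(G_{n,0}+t_n(G_{n,1}-G_{n,0}))$ for any $t_n\in[0,1]$. Hence estimates that hold for every regular sequence hold uniformly along these segments.

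### 3.1. Safety Loading Functional

The functional (1) is shift invariant and positively homogeneous. The phase and admissibility are unaffected by increasing affine changes of scale. In this subsection we therefore take the lattice of $K$, if there is one, to be $\mathbb Z$.

The first lemma is an envelope argument (cf. Milgrom and Segal 2002).

**Lemma 1.** *Let $G_0,G_1$ have finite second moments, and put $\Delta:=G_1-G_0$ and $G_t:=G_0+t\Delta$. Let $q_t$ be an $\alpha$-quantile of $G_t^{*m}$. Then $t\mapsto\mathcal L_{m,\alpha}(G_t)$ is Lipschitz on $[0,1]$, with derivative $-\int w_t\Delta\,dx$ almost everywhere, where*
$$w_t(x):=\frac{\sqrt m}{1-\alpha}\big(\alpha-G_t^{*(m-1)}(q_t-x)\big).\tag{6}$$

**Proof.** Let $\Psi(t,q):=q+(1-\alpha)^{-1}\int(y-q)^+dG_t^{*m}(y)$. Then $\mathcal R_\alpha(G_t^{*m})=\min_q\Psi(t,q)$, and every $\alpha$-quantile is a minimizer (Rockafellar and Uryasev 2002). The function $\Psi$ is a polynomial in $t$, and integration by parts gives
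$$\partial_t\Psi(t,q)=-\frac m{1-\alpha}\int\big(1-G_t^{*(m-1)}(q-x)\big)\Delta(x)\,dx .$$
This is bounded uniformly in $(t,q)$, so the minimum is Lipschitz in $t$. At an interior point $t$ where the minimum is differentiable, it is touched from above by $\Psi(\cdot,q_t)$. Its derivative is therefore $\partial_t\Psi(t,q_t)$. Now subtract $m\frac d{dt}\mu(G_t)=-m\int\Delta\,dx$ and divide by $\sqrt m$. ∎

From now on we use the upper quantile, as in (2).

**Lemma 2.** *Let $(G_n)$ be $K$-regular and $m=m_n\to\infty$. Let $w$ be the function (6) formed with $G=G_n$. Write $\mu=\mu(G)$ and $\sigma=\sigma(G)$, and put*
$$\bar w(x):=\frac{c_\alpha}\sigma\begin{cases}x-\mu,&K\text{ non-lattice},\\ \lfloor x\rfloor+\theta_m(G,\alpha)-\mu,&K\text{ lattice}.\end{cases}$$
*Then the following assertions hold uniformly in $\alpha\in J$.*

*(i) $|\int_{|x|>M}(w-\bar w)v\,dx|\le C\|v\|_M$ for all $v$, with $C$ independent of $M$.*

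*(ii) $\operatorname{ess\,sup}_{|x|\le M}|w(x)-\bar w(x)|\to0$ for every fixed $M$.*

**Proof.** (i) Since $G^{*m}(q-)\le\alpha\le G^{*m}(q)$, the Berry–Esseen bound in Lemma A1(i) yields
$$q=m\mu+\sigma\sqrt m\,z_\alpha+O(1).\tag{7}$$
Thus $\zeta:=(q-(m-1)\mu)/(\sigma\sqrt{m-1})=z_\alpha+O(m^{-1/2})$. Applying the same bound to $G^{*(m-1)}$ gives, uniformly in $x$,
$$(1-\alpha)w(x)=\sqrt m\Big(\Phi(\zeta)-\Phi\Big(\zeta-\frac x{\sigma\sqrt{m-1}}\Big)\Big)+O(1)=xf(x)+O(1),$$
where
$$f(x):=\frac{\sqrt m}{\sigma\sqrt{m-1}}\int_0^1\varphi\Big(\zeta-\frac{ux}{\sigma\sqrt{m-1}}\Big)du .$$
The supremum and the total variation of $f$ are bounded by a constant. Integration by parts therefore gives
$$\Big|\int_M^\infty f(x)\,xv(x)\,dx\Big|\le C\sup_{r\ge M}\Big|\int_r^\infty xv(x)\,dx\Big|,$$
and likewise on $(-\infty,-M)$. The $O(1)$ term is controlled by the first summand of $\|v\|_M$. Since $\bar w(x)=c_\alpha x/\sigma+O(1)$, assertion (i) follows.

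(ii) Let $K$ be non-lattice. By Lemma A1(ii), the jumps of $G^{*m}$ are $o(m^{-1/2})$. Hence
$$(1-\alpha)w(x)=\int\sqrt m\big(G^{*(m-1)}(q-y)-G^{*(m-1)}(q-x)\big)\,dG(y)+o(1).$$
By Lemma A1(ii) and (7), the integrand equals $(x-y)\varphi(z_\alpha)/\sigma+o(1)$, uniformly for bounded $x$ and $y$. By Lemma A1(i) its modulus is at most $C(1+|x-y|)$. The third moments are bounded, so uniform integrability gives the claim.

Let $K$ be lattice and $k<x<k+1$ with $k\in\mathbb Z$. Then $G^{*(m-1)}(q-x)=G^{*(m-1)}(q-1-k)$. By (2), with $\theta=\theta_m(G,\alpha)$,
$$(1-\alpha)w(x)=\theta\sqrt m\big(G^{*m}(q)-G^{*m}(q-1)\big)+\int\sqrt m\big(G^{*(m-1)}(q-1-y)-G^{*(m-1)}(q-1-k)\big)\,dG(y).$$
Lemma A1(iii) and the same domination show that this equals $(\theta+k-\mu)\varphi(z_\alpha)/\sigma+o(1)$. ∎

In the lattice case put $\xi_m(G,\alpha):=q+\theta_m(G,\alpha)$. Let $S_k$ have the distribution function $G^{*k}$, and let $U$ be independent and uniform on $(0,1)$. Then $\xi_m(G,\alpha)$ is an $\alpha$-quantile of $S_m+U$. Along a $K$-regular sequence with $m\to\infty$, Lemma A1(iii) and (7) give
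$$\mathbb P[S_k=j]=\frac1{\sigma\sqrt m}\Big(\varphi(z_\alpha)+O\Big(1\wedge\frac{1+|j-q|}{\sqrt m}\Big)\Big),\qquad k\in\{m-1,m\},\ j\in\mathbb Z.\tag{8}$$

**Lemma 3.** *Let $K$ be lattice, let $(G_{n,0})$ and $(G_{n,1})$ be $K$-regular, and let $m=m_n\to\infty$. Put $\Delta:=G_{n,1}-G_{n,0}$, $\delta:=\mu(G_{n,1})-\mu(G_{n,0})$ and $\xi_t:=\xi_m(G_{n,0}+t\Delta,\alpha)$. Then $t\mapsto\xi_t$ is Lipschitz on $[0,1]$, and*
$$|\xi_t'-m\delta|\le Cm^{3/4}\|\Delta\|_*\quad\text{for almost every }t.$$

**Proof.** Let $\mathbb P_t$ refer to $G_{n,0}+t\Delta$, and put $\Gamma(t,y):=\mathbb P_t[S_m+U\le y]$. This function is piecewise linear in $y$, with slope $\mathbb P_t[S_m=\lfloor y\rfloor]$. It is a polynomial in $t$, with
$$\partial_t\Gamma(t,y)=m\int\mathbb P_t[S_{m-1}=\lfloor y-x\rfloor]\,\Delta(x)\,dx .$$
By (8), the slope is at least $1/(C\sqrt m)$ for $|y-\xi_t|\le1$. So $\xi_t$ is the unique solution of $\Gamma(t,\xi_t)=\alpha$, and it is Lipschitz in $t$.

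Let $t\in(0,1)$ be a point where $\xi_t'$ exists. Differentiating the equation gives
$$\xi_t'=-m\int r_t(x)\Delta(x)\,dx,\qquad r_t(x):=\frac{\mathbb P_t[S_{m-1}=\lfloor\xi_t-x\rfloor]}{\mathbb P_t[S_m=\lfloor\xi_t\rfloor]} .$$
If $\xi_t\in\mathbb Z$ and $\xi_t'\ne0$, one uses here the one-sided derivative in the direction in which $\xi$ increases. By (8),
$$|r_t(x)-1|\le C\Big(1\wedge\frac{1+|x|}{\sqrt m}\Big)\le Cm^{-1/4}(1+|x|)^{1/2}.$$
Since $\delta=-\int\Delta\,dx$, the claim follows. ∎

**Proposition 1.** *Let $(G_{n,0},G_{n,1})$ be $K$-admissible and $m=m_n\to\infty$. Put $a_n:=\sqrt n(\mu(G_{n,1})-\mu(G_{n,0}))$. Then, uniformly in $\alpha\in J$,*
$$\sqrt n\big(\mathcal L_{m,\alpha}(G_{n,1})-\mathcal L_{m,\alpha}(G_{n,0})\big)=c_\alpha\sqrt n\big(\sigma(G_{n,1})-\sigma(G_{n,0})\big)+\Lambda_n+o(1).$$
*Here $\Lambda_n=0$ if $K$ is non-lattice. If $K$ is lattice with span $h$, then*
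$$\Lambda_n=\frac{c_\alpha h}s\cdot\frac{b(\theta+\tau_na_n)-b(\theta)}{\tau_n},\qquad\theta:=\theta_m(G_{n,0},\alpha).$$

**Proof.** Use the notation of Lemmas 1 and 3, and let $\mu_t$ and $\sigma_t$ be the mean and standard deviation along the segment. By Lemma 1, the left-hand side equals $-\int_0^1\int w_tv_n\,dx\,dt$. By Lemma 2, replacing $w_t$ with $\bar w_t$ causes an error of at most $o(1)\|v_n\|_0+C\|v_n\|_M$ for every fixed $M$. By admissibility this error is $o(1)$. Moreover,
$$\sqrt n\,\frac{d\sigma_t}{dt}=-\frac1{\sigma_t}\int(x-\mu_t)v_n(x)\,dx .$$
This proves the non-lattice case.

In the lattice case we have $h=1$, and $v_n$ is constant on each interval $[k,k+1)$. Hence $\int\lfloor x\rfloor v_n\,dx=\int(x-\frac12)v_n\,dx$. Since $\int v_n\,dx=-a_n$, we obtain the additional term
$$\int_0^1\frac{c_\alpha}{\sigma_t}\big(\{\xi_t\}-\tfrac12\big)a_n\,dt .$$
The sequence $(a_n)$ is bounded, so $\sigma_t$ may be replaced by $s$ at a cost of $o(1)$. Lemma 3 gives $a_n=\xi_t'/\tau_n+O(m^{-1/4})$. The function $b$ is Lipschitz with $b'(x)=\{x\}-\frac12$ off $\mathbb Z$, and $\xi_t'=0$ almost everywhere on $\{t:\xi_t\in\mathbb Z\}$. The additional term therefore equals
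$$\frac{c_\alpha}s\cdot\frac{b(\xi_1)-b(\xi_0)}{\tau_n}+o(1).$$
Finally, $\xi_1=\xi_0+\tau_n(a_n+O(m^{-1/4}))$ by Lemma 3, and $b$ is Lipschitz and 1-periodic. ∎

### 3.2. Compound Distribution Functional

**Lemma 4.** *If $(F_{n,0})$ and $(F_{n,1})$ are $F$-regular, then their images under $\mathcal C_p$ are $K$-regular, and*
$$\|\mathcal C_p(F_{n,1})-\mathcal C_p(F_{n,0})\|_*\le C\|F_{n,1}-F_{n,0}\|_*.$$
*If the pairs are $F$-admissible, then their images are $K$-admissible.*

**Proof.** Weak convergence of the images follows from characteristic functions. Also $\int|x|^3d\mathcal C_p(G)\le\sum_kk^3p_k\int|x|^3dG$. If $K$ is discrete, then so is $F$, and $G\ll F$ implies $\mathcal C_p(G)\ll K$. This proves regularity.

Put $u_n:=\sqrt n(F_{n,1}-F_{n,0})$ and $v_n:=\sqrt n(\mathcal C_p(F_{n,1})-\mathcal C_p(F_{n,0}))$. As in Pitts (1994) and Beutner and Zähle (2018), telescoping gives
$$v_n=\int u_n(\cdot-y)\,dH_n(y),\qquad H_n:=\sum_{k\ge1}p_k\sum_{j=0}^{k-1}F_{n,1}^{*j}*F_{n,0}^{*(k-1-j)}.\tag{9}$$
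By A2, $\int(1+y^2)\,dH_n\le C$. Integrating (5) with respect to $H_n$ gives $\|v_n\|_*\le C\|u_n\|_*$, $\|v_n\|_0\le C\|u_n\|_0$ and
$$\|v_n\|_{2M}\le C\big(\|u_n\|_M+\|u_n\|_0/M\big),\qquad M\ge1.$$
Minkowski's inequality gives $\int v_n^2\le C\int u_n^2$. ∎

Let $K$ be lattice, let $(F_n)$ be $F$-regular, and let $m=m_n\to\infty$. Lemmas 3 and 4 yield, modulo 1 and uniformly in $\alpha\in J$,
$$\theta_m(\mathcal C_p(F_n),\alpha)\equiv\theta_m(K,\alpha)+\tau_n\Big(\sqrt n\,e_p\big(\mu(F_n)-\mu(F)\big)+O\big(m^{-1/4}\sqrt n\|F_n-F\|_*\big)\Big).\tag{10}$$

### 3.3. Composition of the Two Functionals

Call $(F_n)$ *approximating* if it is $F$-regular and $\int x^4dF_n\to\int x^4dF$. The constant sequence $F$ is approximating. So is $(\widehat F_n(\omega))$ for all $\omega$ in a set $\Omega_0$ of probability one. The next proposition thus covers both the sampling law and the bootstrap law.

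Given an approximating sequence, let $\widetilde F_n$ be the empirical distribution function of $n$ independent draws from $F_n$. Put $K_n:=\mathcal C_p(F_n)$, $\widetilde K_n:=\mathcal C_p(\widetilde F_n)$ and
$$A_n:=\sqrt n\big(\mu(\widetilde K_n)-\mu(K_n)\big),\qquad B_n:=\sqrt n\big(\sigma(\widetilde K_n)-\sigma(K_n)\big),$$
$$\widetilde T_{n,m}:=\sqrt n\big(\mathcal L_{m,\nu}(\widetilde K_n)-\mathcal L_{m,\nu}(K_n)\big).$$
Let $c_\nu:=\int c_\alpha\,\nu(d\alpha)$. In the lattice case let
$$\beta_{m,G}(x):=\int c_\alpha\, b(\theta_m(G,\alpha)+x)\,\nu(d\alpha).$$

**Proposition 2.** *Let $(F_n)$ be approximating. Then $(A_n,B_n)\rightsquigarrow(A,B)$, and the following assertions hold.*

*(i) Let $m$ be fixed, and assume that $K^{*m}$ takes $\nu$-almost every value $\alpha$ at most once. Then $\widetilde T_{n,m}$ has a centered normal limit that does not depend on $(F_n)$.*

*(ii) If $m_n\to\infty$ and $K$ is non-lattice, then $\widetilde T_{n,m_n}=c_\nu B_n+o_{\mathbb P}(1)$.*

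*(iii) If $m_n\to\infty$ and $K$ is lattice, then*
$$\widetilde T_{n,m_n}=c_\nu B_n+\frac hs\cdot\frac{\beta_{m_n,K_n}(\tau_nA_n)-\beta_{m_n,K_n}(0)}{\tau_n}+o_{\mathbb P}(1).\tag{11}$$
*Replacing $(A_n,B_n)$ by $(A,B)$ changes the law of the right-hand side by $o(1)$ with respect to $d$.*

**Proof.** We have $\mu(\mathcal C_p(G))=e_p\mu(G)$ and $\sigma(\mathcal C_p(G))^2=e_p\sigma(G)^2+v_p\mu(G)^2$. The fourth powers are uniformly integrable under $(F_n)$. So Lindeberg's theorem and the delta method give $(A_n,B_n)\rightsquigarrow(A,B)$.

Fix $\varepsilon>0$. For constants $C_0$ and $M_1<M_2<\dots$, let $\mathcal G_n$ be the set of all $G$ with $\int|x|^3dG\le C_0$, with $G\ll F$ if $F$ is discrete, and such that $u:=\sqrt n(G-F_n)$ satisfies
$$\|u\|_0+\int u^2\,dx\le C_0,\qquad\|u\|_{M_j}\le1/j\quad\text{for all }j.$$
By Lemma A3 and Markov's inequality, the constants can be chosen such that $\mathbb P[\widetilde F_n\in\mathcal G_n]\ge1-\varepsilon$ for all $n$. Every selection $G_n\in\mathcal G_n$ gives an $F$-admissible sequence $(F_n,G_n)$. A remainder that tends to zero along all admissible sequences therefore tends to zero uniformly on $\mathcal G_n$, and hence in probability.

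Assertion (ii) and Equation (11) now follow from Lemma 4 and Proposition 1 by integration over $\alpha$. The main term in (11) is a Lipschitz function of $(A_n,B_n)$ with a constant independent of $n$. This gives the last statement of (iii).

For (i), take an $F$-admissible sequence, with $u_n$, $v_n$ and $H_n$ as in (9). Suppose that $K^{*m}$ has a unique $\alpha$-quantile $q$. Along the segments between the two compound distributions, the quantiles $q_t$ converge to $q$ uniformly in $t$. For any choice of $t=t_n$, the functions (6) thus converge boundedly and almost everywhere to
$$w^\alpha(x):=\frac{\sqrt m}{1-\alpha}\big(\alpha-K^{*(m-1)}(q-x)\big).$$
Apply the Cauchy–Schwarz inequality on $[-M,M]$ and the bound on $\|v_n\|_M$ outside this interval. By Lemma 1, the normalized increment of $\mathcal L_{m,\alpha}$ is then $-\int w^\alpha v_n\,dx+o(1)$. By dominated convergence in $\alpha$, that of $\mathcal L_{m,\nu}$ is $-\int w^\nu v_n\,dx+o(1)$, where $w^\nu:=\int w^\alpha\,\nu(d\alpha)$ is bounded and monotone.

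Next, $H_n\to H:=\sum_kkp_kF^{*(k-1)}$ weakly. Hence $\int w^\nu(x+y)\,dH_n(y)$ converges boundedly, for all but countably many $x$, to $\psi'(x):=\int w^\nu(x+y)\,dH(y)$. By (9) and the same splitting of the integral, $\int w^\nu v_n\,dx=\int\psi'u_n\,dx+o(1)$. Consequently
$$\widetilde T_{n,m}=\sqrt n\int\psi\,d(\widetilde F_n-F_n)+o_{\mathbb P}(1)$$
for a fixed Lipschitz function $\psi$. Lindeberg's theorem completes the proof. ∎

**Proof of Theorem 1.** Take $\nu=\delta_\alpha$. Part (i) is Proposition 2(ii), applied to $F_n=F$ and to $F_n=\widehat F_n(\omega)$ with $\omega\in\Omega_0$.

Suppose that (ii) fails at some $\omega\in\Omega_0$. Then $D_{n,m_n}(\omega)$ stays away from zero along a subsequence on which $m_n$ is either constant or tends to infinity. In both cases Proposition 2 shows that the two laws have the same limit, a contradiction. ∎

**Proof of Theorem 2.** Part (i) is Proposition 2(iii), applied to the same two sequences.

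(ii) From now on $A_n:=\sqrt n\,e_p(\mu(\widehat F_n)-\mu(F))$. By (10) and Lemma A3,
$$\widehat\theta_n\equiv\theta_n+\tau_n(A_n+o_{\mathbb P}(1))\pmod 1.\tag{12}$$
For $\theta\in[0,1]$ let $Q(\theta,0)$ be the law of $c_\alpha B+\frac{c_\alpha h}s(\theta-\frac12)A$. Every subsequence has a further subsequence of one of the following four types. In each case $Q(\theta_n+\tau_ny,\tau_n)\to Q_y$ locally uniformly in $y\in\mathbb R$, for a continuous family $(Q_y)$.

1. $\tau_n\to\infty$. Since $b$ is bounded, $Q_y=\mathrm{law}(c_\alpha B)$.
2. $\langle\theta_n\rangle/\tau_n\to\infty$ and $\theta_n\to\theta\in[0,1]$. Then $\tau_n\to0$. Since $b$ is quadratic on $[0,1]$, we get $Q_y=Q(\theta,0)$.
3. $\tau_n\to\tau\in(0,\infty)$ and $\theta_n\to\theta$. Then $Q_y=Q(\theta+\tau y,\tau)$.
4. $\tau_n\to0$ and $\theta_n\equiv\tau_nu_n\pmod1$ with $u_n\to u\in\mathbb R$. Since $b(x)=\frac12(x^2-|x|)$ on $[-1,1]$,
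$$Q_y=\mathrm{law}\Big(c_\alpha B-\frac{c_\alpha h}{2s}\big(|u+y+A|-|u+y|\big)\Big).$$

By part (i) and (12), along such a subsequence
$$D_{n,m_n}=d(Q_{A_n},Q_0)+o_{\mathbb P}(1)\rightsquigarrow d(Q_A,Q_0).$$
In Cases 1 and 2 the limit is zero. In Cases 3 and 4 the mean of $Q_y$, as a function of $y$, is the difference of a smooth Gaussian convolution and a function with a kink. It is therefore not constant. So $\{y:Q_y\ne Q_0\}$ is open and nonempty, and the limit is positive with positive probability. Condition (4) holds precisely when no subsequence is of type 3 or 4.

(iii) Pass to a subsequence of type 3 or 4, and put $\kappa:=e_p\int xg\,dF\neq0$. The sequence $(F_{n,t})$ is approximating. Also $|F_{n,t}-F|\le Cn^{-1/2}\min\{F,1-F\}$, so $\|F_{n,t}-F\|_*=O(n^{-1/2})$. By (10) and Proposition 2(iii), $P_{n,t}\to Q_{\kappa t}$.

Estimators as in the assertion would converge to $Q_0$ in probability under $F^{\otimes n}$. Since $g$ is bounded, $F_{n,t}^{\otimes n}$ is contiguous to $F^{\otimes n}$. They would therefore converge to $Q_0$ under $F_{n,t}^{\otimes n}$ as well. This forces $Q_{\kappa t}=Q_0$ for all $t$, a contradiction. ∎

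**Proof of Theorem 3.** By Lemma A4 we may shrink $\Omega_0$ by a null set such that $\sqrt n\|\widehat F_n-F\|_*=O(\sqrt{\log\log n})$ on $\Omega_0$. On this set, which does not depend on $(m_n)$, Equation (10) gives
$$\widehat\theta_n\equiv\theta_n+\tau_n\big(A_n+O(m_n^{-1/4}\sqrt{\log\log n})\big)\pmod1,\qquad A_n=O(\sqrt{\log\log n}).\tag{13}$$

(i) Fix $\omega\in\Omega_0$. Along subsequences with $\tau_n\to\infty$, both laws tend to that of $c_\alpha B$. Otherwise we may assume that $\tau_n\sqrt{\log\log n}=o(\langle\theta_n\rangle)$ and $\theta_n\to\theta$. Then $\widehat\theta_n-\theta_n=o(\langle\theta_n\rangle)$ by (13). As in Case 2, both laws tend to $Q(\theta,0)$.

(ii) The event $\{D_{n,m_n}\to0\}$ has probability 0 or 1 by the Hewitt–Savage law. If $\tau_n\not\to0$, Theorem 2(ii) excludes the value 1. So let $\tau_n\to0$. Since $m_n\ge\sqrt{n/\log\log n}\,/C$, Equation (13) gives $\widehat\theta_n\equiv\theta_n+\tau_nA_n+o(1)$ almost surely.

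Put $n_k:=k^k$ and
$$A_k':=e_p\,n_k^{-1/2}\sum_{n_{k-1}<i\le n_k}(X_i-\mu(F)).$$
These variables are independent, and $A_{n_k}-A_k'\to0$ almost surely by the law of the iterated logarithm. Partition $[0,1)$ into finitely many intervals of length at most $\varepsilon$. One of them, $I_0$, contains $\theta_{n_k}$ for all $k$ in a set $\mathcal N$ with $\sum_{k\in\mathcal N}k^{-1/2}=\infty$.

The variance of $Q(\theta,0)$ is a nonconstant polynomial in $\theta$. Hence there are nondegenerate compact intervals $I_1,I_2\subset I_0\cap(0,1)$ such that the sets $\mathcal Q_j:=\{Q(\theta,0):\theta\in I_j\}$ are at a distance $2\eta>0$ from each other. For $k\in\mathcal N$ choose $j_k\in\{1,2\}$ such that $Q(\theta_{n_k},\tau_{n_k})$ has distance at least $\eta$ from $\mathcal Q_{j_k}$. Let $E_k$ be the event that $\theta_{n_k}+\tau_{n_k}A_k'$ lies in the middle third of $I_{j_k}$.

For large $k$, the event $E_k$ places $A'_k$ in an interval of length at least 1. This interval lies in $[-C\varepsilon\sqrt{\log k},C\varepsilon\sqrt{\log k}]$, with $C$ independent of $\varepsilon$, because $\log\log n_k\sim\log k$. For small enough $\varepsilon$, the Berry–Esseen theorem thus gives $\mathbb P[E_k]\ge k^{-1/2}$ for all large $k\in\mathcal N$. By the second Borel–Cantelli lemma, almost surely $\widehat\theta_{n_k}\in I_{j_k}$ for infinitely many $k\in\mathcal N$. Since $Q(\theta,\tau_n)\to Q(\theta,0)$ uniformly on $I_1\cup I_2$, Theorem 2(i) gives $\limsup_nD_{n,m_n}\ge\eta$.

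(iii) The proof of (i) works on $\Omega_0$ for every sequence $(m_n)$ and along every subsequence. This gives the first claim.

For the second, note that $\alpha\mapsto\theta_m(K,\alpha)$ maps Lebesgue measure on $(0,1)$ to the uniform distribution, by (2). By the Borel–Cantelli lemma, almost every $\alpha$ admits a constant $c>0$ with
$$\langle\theta_m(K,\alpha)\rangle\ge\frac c{m\log^{3/2}(m+1)}\quad\text{for all }m.$$
Then every $m_n\to\infty$ with $m_n\le n^{1/4}/\log n$ satisfies the condition in (i). Moreover, $\theta_m(K,\alpha)>0$ means that $K^{*m}$ does not take the value $\alpha$, so Proposition 2(i) covers every fixed $m$. Conclude as in the proof of Theorem 1. ∎

**Proof of Theorem 4.** Put $J':=\Phi^{-1}(J)$. We use a standard fact. Suppose that the Fourier transform of a finite complex measure $\varrho$ on $J'$ vanishes at $+\infty$. Then
$$\sup_{f\in\mathcal K}\Big|\int f(z)e^{itz}\varrho(dz)\Big|\to0\quad(t\to+\infty)\tag{14}$$
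for every relatively compact set $\mathcal K\subset C(J')$. This is clear for a single trigonometric polynomial and follows in general by uniform approximation.

Let $\lambda_{m,G}$ be the image of $c_\alpha\nu(d\alpha)$ under $\theta_m(G,\cdot)$, regarded as a measure on $\mathbb R/\mathbb Z$. Then $\beta_{m,G}(x)=\int b(\theta+x)\,\lambda_{m,G}(d\theta)$. In computations with phases we again take the lattice to be $\mathbb Z$.

(c)⇒(a). Let $(F_n)$ be approximating and $m=m_n\to\infty$. Write
$$\xi_m(K_n,\Phi(z))=m\mu(K_n)+\sigma(K_n)\sqrt m\,z+r_n(z),\qquad z\in J'.$$
By (7), the functions $r_n$ are uniformly bounded. The left-hand side is Lipschitz in $z$, with derivative $\varphi(z)/\mathbb P[S_m=\lfloor\xi_m\rfloor]$. By (8) this derivative is $\sigma(K_n)\sqrt m+O(1)$. So the $r_n$ are uniformly Lipschitz.

For each $j\ge1$, the functions $c_{\Phi(z)}e^{2\pi ijr_n(z)}$ thus form a relatively compact subset of $C(J')$. By (14), the $j$th Fourier coefficient of $\lambda_{m,K_n}$ tends to zero. Hence $\lambda_{m,K_n}$ converges weakly to $c_\nu$ times the uniform distribution, and therefore uniformly on arcs. It follows that
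$$\sup_x\Big|\int\big(\{\theta+x\}-\tfrac12\big)\,\lambda_{m,K_n}(d\theta)\Big|\to0 .$$
So the Lipschitz constant of $\beta_{m,K_n}$ tends to zero, and (11) gives $\widetilde T_{n,m_n}\rightsquigarrow c_\nu B$.

A Rajchman measure has no atoms, by Wiener's lemma. Each $K^{*m}$ takes only countably many values more than once. Thus Proposition 2(i) covers every fixed $m$, and (a) follows as in the proof of Theorem 1.

(a)⇒(b) is trivial.

(b)⇒(c). Assume that $\rho$ is not Rajchman. By Lemma A2 there is a continuous function $f$ without zeros on $J'$ such that
$$\Big|\int e^{2\pi i\theta}\,\lambda_{m,K}(d\theta)\Big|=\Big|\int f(z)e^{2\pi is\sqrt m\,z}\rho(dz)\Big|+o(1).$$
The Fourier transform of $f\rho$ does not vanish at $+\infty$. Otherwise (14), applied to $\varrho=f\rho$ and the function $1/f$, would show that the real measure $\rho$ is Rajchman. This transform is Lipschitz, and $\sqrt{m+1}-\sqrt m\to0$. Hence, along a subsequence, $\lambda_{m,K}$ converges weakly to a measure $\lambda$ whose first Fourier coefficient is nonzero.

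Along this subsequence $\beta_{m,K}$ converges uniformly to $\beta(x):=\int b(\theta+x)\,\lambda(d\theta)$. The first Fourier coefficient of $b$ is $1/(4\pi^2)$, so that of $\beta$ is nonzero. Take $n=m^2$, so that $\tau_n=\tau:=1/h$. Proposition 2(iii) and (12), which holds uniformly in $\alpha\in J$, give $D^\nu_{n,\lfloor\sqrt n\rfloor}\rightsquigarrow d(Q_A,Q_0)$ along these $n$, where now
$$Q_y:=\mathrm{law}\Big(c_\nu B+\frac h{s\tau}\big(\beta(\tau y+\tau A)-\beta(\tau y)\big)\Big).$$
The first Fourier coefficient of $x\mapsto\mathbb E[\beta(x+\tau A)]-\beta(x)$ is that of $\beta$ multiplied by $\exp(-2\pi^2\tau^2\operatorname{Var}A)-1\neq0$. So the mean of $Q_y$ is not constant in $y$. As in the proof of Theorem 2, assertion (b) fails. ∎

## 4. Conclusions

Under A1 and A2, the validity of Efron's bootstrap for the safety loading across all collective sizes depends on whether the claim of a contract is lattice. For non-lattice claims with unique quantiles it is almost surely consistent, uniformly in $m$. For lattice claims the loading depends to first order on a phase that cannot be estimated when $m$ has the order $\sqrt n$. Averaging over a compact set of levels removes this dependence exactly for Rajchman mixing measures.

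Some questions remain open. For lattice claims and $m_n\to\infty$, our criterion for consistency in probability is exact, but parts (i) and (ii) of Theorem 3 do not decide almost sure consistency for every sequence. We have not shown that the exponent $1/4$ in Theorem 3(iii) is optimal. Dependent observations and other resampling schemes are not treated, although Proposition 1 is deterministic and does not refer to the sampling scheme.

## Appendix A. Local Limit Theorems

Parts (ii) and (iii) of the next lemma are triangular array versions of the theorems of Stone (1965) and Gnedenko. We include the standard proof because the uniformity is essential.

**Lemma A1.** *Let $(G_n)$ be $K$-regular, with means $\mu_n$ and standard deviations $\sigma_n$. Let $S_k$ have the distribution function $G_n^{*k}$, and put $y(x):=(x-k\mu_n)/(\sigma_n\sqrt k)$.*

*(i) $\sup_x|G_n^{*k}(x)-\Phi(y(x))|\le C/\sqrt k$ for all $k\geq1$.*

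*(ii) If $K$ is non-lattice and $k=k_n\to\infty$, then for every $R>0$*
$$\sup_{x\in\mathbb R}\ \sup_{0\le r\le R}\Big|\sigma_n\sqrt k\,\mathbb P\big[S_k\in(x,x+r]\big]-r\varphi(y(x))\Big|\to0 .$$

*(iii) If $K$ is concentrated on $\mathbb Z$ with maximal span 1, then $\sup_{j\in\mathbb Z}|\sigma_n\sqrt k\,\mathbb P[S_k=j]-\varphi(y(j))|\le C/\sqrt k$ for all $k\ge1$.*

**Proof.** Since $\sigma_n\to s>0$ and the third moments are bounded, (i) is the Berry–Esseen theorem.

Let $\chi_n$ be the characteristic function of $G_n$, and let $\chi_{n,k}$ be that of $y(S_k)$. By Petrov (1975, Chapter V, Lemma 1), there is a $\delta\in(0,\pi)$ such that
$$|\chi_{n,k}(u)-e^{-u^2/2}|\le Ck^{-1/2}|u|^3e^{-u^2/3}\quad\text{for }|u|\le\delta\sigma_n\sqrt k .$$
The functions $\chi_n$ converge locally uniformly to the characteristic function of $K$. Hence $\limsup_n\sup_{\delta\le|t|\le T}|\chi_n(t)|<1$. This holds for every $T$ in case (ii), and for $T=\pi$ in case (iii).

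Fourier inversion on $[-\pi,\pi]$ now gives (iii). In case (ii), let $f$ be continuous and integrable with Fourier transform supported in $[-T,T]$. Then Fourier inversion gives
$$\sup_x\Big|\sigma_n\sqrt k\,\mathbb E[f(S_k-x)]-\varphi(y(x))\int f\Big|\to0 .$$
The indicator of $(0,r]$ lies between two such functions whose integrals differ by $4\pi/T$, namely Selberg's majorant and minorant (see Vaaler 1985). Letting $T\to\infty$ proves (ii) for fixed $r$. Uniformity in $r\le R$ follows by monotonicity. ∎

**Lemma A2.** *Let $K$ be concentrated on $\mathbb Z$ with maximal span 1 and third central moment $\kappa_3$. Then, uniformly in $\alpha\in J$,*
$$\xi_m(K,\alpha)=m\mu(K)+s\sqrt m\,z_\alpha+\frac{\kappa_3(z_\alpha^2-1)}{6s^2}+\frac12+o(1).$$
*For $\alpha\ne1/2$, the sequence $(\theta_m(K,\alpha))_m$ is equidistributed in $[0,1)$.*

**Proof.** Esseen's theorem (Feller 1971, Section XVI.4, Theorem 2) states that, uniformly in $x$,
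$$\mathbb P\big[S_m+U-\tfrac12\le m\mu(K)+s\sqrt m\,x\big]=\Phi(x)+\frac{\kappa_3(1-x^2)\varphi(x)}{6s^3\sqrt m}+o(m^{-1/2}).$$
Inversion gives the expansion. If $z_\alpha\ne0$, van der Corput's second derivative test (Graham and Kolesnik 1991, Theorem 2.2) yields
$$\sum_{m\le M}e^{2\pi ij(m\mu(K)+sz_\alpha\sqrt m)}=O(M^{3/4})$$
for each integer $j\ne0$. Now apply Weyl's criterion. ∎

## Appendix B. Bounds for the Empirical Process

**Lemma A3.** *Let $(F_n)$ be approximating, and put $u_n:=\sqrt n(\widetilde F_n-F_n)$. Then*
$$\sup_n\mathbb E\Big[\|u_n\|_0+\int u_n^2\,dx+\int|x|^3d\widetilde F_n\Big]<\infty,\qquad\lim_{M\to\infty}\sup_n\mathbb E\|u_n\|_M=0 .$$

**Proof.** We have $\mathbb E[u_n(x)^2]=F_n(x)(1-F_n(x))\le C(1+|x|)^{-4}$. This controls $\int u_n^2$ and the first summand of $\|u_n\|_M$. The third moment has expectation $\int|x|^3dF_n$.

Let $Y_1,\dots,Y_n$ be the draws from $F_n$. For $r\ge0$ put $f_r(y):=\frac12(y^2-r^2)\mathbb 1_{\{y>r\}}$. Then
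$$\int_r^\infty xu_n(x)\,dx=-\frac1{\sqrt n}\sum_{i=1}^n\big(f_r(Y_i)-\mathbb E f_r(Y_i)\big).$$
For $r\ge M$, the ratio $f_r/f_M$ is nondecreasing on $(M,\infty)$ with values in $[0,1]$. Symmetrize with independent random signs $\epsilon_i$, order the $Y_i$, and sum by parts. Doob's inequality, applied conditionally on the $Y_i$, gives
$$\mathbb E\sup_{r\ge M}\Big|\int_r^\infty xu_n\,dx\Big|\le\frac2{\sqrt n}\,\mathbb E\max_{k\le n}\Big|\sum_{i\ge k}\epsilon_if_M(Y_{i:n})\Big|\le4\Big(\int f_M^2\,dF_n\Big)^{1/2}.$$
The right-hand side is bounded. By uniform integrability of the fourth powers, it tends to zero as $M\to\infty$, uniformly in $n$. The left tail is treated in the same way. ∎

**Lemma A4.** *Almost surely, $\sqrt n\|\widehat F_n-F\|_*=O(\sqrt{\log\log n})$.*

**Proof.** Let $Z_1,Z_2,\dots$ be i.i.d. centered random elements of a separable Banach space with $\mathbb E\|Z_1\|^2<\infty$. If $(n\log\log n)^{-1/2}\|Z_1+\dots+Z_n\|$ is bounded in probability, then it is bounded almost surely (Ledoux and Talagrand 1991, Theorem 8.6). Apply this to $Z_i:=\mathbb 1_{[X_i,\infty)}-F$ with the norm $\|\cdot\|_*$. The moment condition holds because $\|Z_1\|_*\le C(1+|X_1|)^{3/2}$. Boundedness in probability follows from Lemma A3. ∎
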